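\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\near}[1]{\langle #1\rangle}

\begin{document}

\title{Exact Maximin-Share Fairness for Most Entitlement Vectors:\\
$n$ Additive Agents and up to $\exp(n^{\eps})$ Items}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An allocation of indivisible goods is \emph{ordinal-maximin-share (OMMS) fair} if every agent with entitlement $t$ gets at least her $l$-out-of-$d$ maximin share, for all $l/d\leq t$. With equal entitlements, such an allocation might not exist. This paper shows that the failure is atypical. There is a constant $\eps>0$ such that, as $n\to\infty$, a $1-o(1)$ fraction of the entitlement vectors of $n$ agents admit an OMMS-fair allocation for \emph{every} profile of non-negative additive valuations on at most $\exp(n^{\eps})$ items. The valuations may differ between agents, may contain arbitrarily large items, and may be chosen after the entitlements. Neither the shares nor the entitlements are reduced.
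\end{abstract}

\section{Introduction}
When $m$ identical items are divided among partners, a partner who owns a fraction $t$ can always be given $\lfloor tm\rfloor$ of them. The \emph{maximin share} (MMS) of \citet{budish} extends this rounding to items of different values. In its $l$-out-of-$d$ version \citep{bnt}, an agent splits the items into $d$ parts as she likes, and keeps the $l$ worst parts. An agent with entitlement $t$ has a claim to this share whenever $l/d\leq t$. \citet{dominance} called an allocation that honors all these claims \emph{OMMS-fair}. He showed how to verify this condition, and asked whether it can always be satisfied when the agents agree on the values.

The answer is no (Example \ref{ex:box}). When the agents disagree, the condition can fail even with equal entitlements \citep{kpw}. For large $n$, it can fail whenever all $n$ entitlements are at least $1/(n+1)$ \citep{farhat}. Accordingly, the known general guarantees either give an agent a fraction of her share, or give her the share of a smaller entitlement.

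But partners who own nearly equal fractions are rather special. Suppose Alice, Bob and many others own whatever fractions they happened to invest. Should they expect that some set of items cannot be divided fairly among them? We show that they should not, unless the number of items is enormous.

\begin{theorem}
\label{thm:main}
There is an absolute constant $\eps>0$ with the following property. Draw $\mathbf t=(t_1,\ldots,t_n)$ uniformly from the simplex $\{t_i>0,\ \sum_i t_i=1\}$. With probability tending to $1$ as $n\to\infty$, every instance with entitlements $\mathbf t$, non-negative additive valuations, and at most $\exp(n^\eps)$ items has an OMMS-fair allocation.
\end{theorem}

Only the entitlements are random. An adversary may look at them and then design the items and all $n$ valuations. The proof uses only three explicit properties of $\mathbf t$ (Section \ref{sec:typical}). The result is asymptotic: the value of $\eps$ is tiny, and we do not try to optimize it.

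Why should unequal entitlements help? Each agent rounds her entitlement down to some $l/d$, and leaves a little \emph{slack}. The difficulty is that the slack of all agents together may be worth far less than one item, so the bundles must be cut with great precision. We show that the possible precision is governed by arithmetic. If subset sums cannot be tuned more finely than about $1/\theta$, then almost all values are nearly multiples of $1/\theta$. The agents' own partitions are subject to the same obstruction, so typical entitlements then leave a correspondingly large slack. Identical items are the simplest case, and will be our running example. There $\theta=m$, no bundle can be tuned by less than one item, and rounding down typically frees a number of items of order $n$.

This slack pays for rounding only a small minority of the bundles. The other agents are served from their own partitions, with each item replaced by a slightly better one. A duality argument with prices combines the two methods and handles the differences between the valuations.

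\section{Notation}
\label{sec:notation}
There are $n$ agents and a set $\M$ of items. Agent $i$ has an entitlement $t_i$ and a non-negative additive valuation $v_i$. Her \emph{$l$-out-of-$d$ MMS} is
\[
\max_{(P_1,\ldots,P_d)}~~\min_{I\subseteq[d],\,|I|=l}~~\sum_{j\in I}v_i(P_j),
\]
where the maximum is over partitions of $\M$ into $d$ possibly empty parts. An allocation is \emph{OMMS-fair} if each agent $i$ gets at least this value for all $l/d\leq t_i$. It suffices to find disjoint bundles, since unallocated items can be given to anyone.

For vectors indexed by items, $x(S):=\sum_{g\in S}x(g)$, $x\cdot y$ is the inner product, and $\|x\|$ is the $\ell_1$ norm. The operations $|x|$ and $x^+$ are coordinatewise. The distance from a real number $z$ to the nearest integer is $\near z$. We fix
\[
\eps:=10^{-13},\quad \la_0:=n^\eps,\quad \la_{j+1}:=\la_j^{100},\quad
m:=2\lceil e^{\la_0}\rceil,\quad k:=2\lceil n^{0.8}\rceil .
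\]
We use only $\la_0,\ldots,\la_5$, where $\la_5=n^{0.001}$. Throughout, $n$ is large, $C$ denotes absolute constants that may change between occurrences, and $o(\cdot)$ is uniform in everything but $n$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $m^{-\omega(1)}$. We freely intersect $m^{O(1)}$ such events.

\begin{lemma}
\label{lem:normal}
Suppose all $t_i\geq 1/m$. To prove Theorem \ref{thm:main} for $\mathbf t$, it suffices to solve the following problem. The items are $\M=[m]$. Agent $i$ has a non-increasing valuation $f_i$, and a partition of $\M$ into $d_i\leq m$ \emph{parts}, each of value exactly $1/d_i$. She must get a value of at least $b_i:=l_i/d_i$, where $l_i:=\lfloor t_id_i\rfloor\geq1$.
\end{lemma}
\begin{proof}
For each agent, choose a pair $(l,d)$ with $l/d\leq t_i$ whose share is largest. If this share is positive, we may assume that $d$ is at most the number of items, since deleting an empty part and decreasing $l$ and $d$ by $1$ keeps the share \citep[Lemma 4.1]{dominance}. We may also assume $l=\lfloor t_id\rfloor$. Add worthless items until there are $m$ items, and use them to make her parts non-empty. If her share is $0$, any bundle satisfies her, so we may pretend that she values all $m$ items equally, with $d=m$.

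Let the values of her parts be $y_1\leq\cdots\leq y_d$. Lower values in the parts $j>l$ until each is worth $y_l$, and call the result $v'$. Then raise values in the parts $j<l$ until each is worth $y_l$, and divide by $dy_l$ to get $f$. If $f(X)\geq l/d$, then $v'(\M\setminus X)\leq(d-l)y_l$, so $v_i(X)\geq v'(X)\geq y_1+\cdots+y_l$.

Finally, sort each agent's values \citep{bl}. Given an allocation of the sorted instance, let the owners of items $1,2,\ldots$ pick a best remaining real item in turn. The $g$-th pick is worth at least the picker's $g$-th largest value.
\end{proof}

We omit the index $i$ when discussing one agent. Note that $t/2\leq b\leq t$ and $f(g)\leq1/d\leq b$.

A \emph{slot} is a vector in $[0,1]^{\M}$. The next lemma is the dependent rounding theorem of \citet{gkps}, applied to the bipartite graph of slots and items.

\begin{lemma}
\label{lem:gkps}
Given slots whose sum is at most $1$ on every item, one can give each slot $x$ a random set $Y$, with the sets pairwise disjoint, so that:
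(a) $\Pr[g\in Y]=x(g)$;
(b) $|Y|$ is the floor or the ceiling of $x(\M)$;
(c) for every set $S$, $\Pr[S\subseteq Y]\leq\prod_{g\in S}x(g)$ and $\Pr[S\cap Y=\emptyset]\leq\prod_{g\in S}(1-x(g))$.
\end{lemma}
By (c), the Chernoff bounds apply to the value of $Y$ under any fixed non-negative additive valuation.

\section{Typical entitlements}
\label{sec:typical}
A \emph{scale} is a number $\xi=2^j/n$ with $j\in\mathbb Z$. An agent \emph{has scale $\xi$} if $\xi/2<t_i\leq\xi$. Agents of scale $1/n$ are \emph{middle agents}. Scales in $[n^{-1.99},1/n]$ are \emph{crowded}. Call $\mathbf t$ \emph{typical} if it has the following properties.
\begin{enumerate}
\item[(T1)] All $t_i\leq\la_0/n$. For every $y>0$, at most $\la_0n^2y$ agents have $t_i\leq y$. Every crowded scale $\xi$ has at least $n^2\xi/10$ agents.
\item[(T2)] There are $\gamma_i\in(0,1]$ with $\sum_i1/\gamma_i\leq n\la_0^3$, such that $\near{t_id}\geq\gamma_i/d$ for all integers $d\in[1/t_i,m]$.
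\item[(T3)] Let $\DD$ be an interval of integers in $[1,2m^6]$, or the set of all divisors of the members of such an interval. In every crowded scale $\xi$, all but at most $n^2\xi/50$ agents satisfy $\near{t_id}\geq1/(1000|\DD|)$ for all $d\in\DD$ with $d\geq1/t_i$.
\end{enumerate}
By (T1), all $t_i\geq1/(\la_0n^2)$, so only $O(\log n)$ scales contain agents.

\begin{lemma}
\label{lem:typical}
A uniformly random $\mathbf t$ is typical with probability $1-o(1)$.
\end{lemma}
\begin{proof}
Any $r<n$ coordinates have joint density $(n-1)\cdots(n-r)(1-\sum t_i)^{n-1-r}\leq n^r$.

\textbf{(T1).} The first claim is a union bound. The second is Markov's inequality, applied to $O(\log n)$ dyadic values of $y\in[n^{-3},2/n]$. The number of agents of a crowded scale $\xi$ has mean at least $n^2\xi/6$. On $[0,1/n]^2$, the density of two coordinates is at most $1+C/n$ times the product of their densities. So by Chebyshev's inequality, the third claim fails for $\xi$ with probability $O(n^{-0.01})$.

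For the other properties we use one fact: for $0<z\leq1/2$, the set of $t\in[1/d,y]$ with $\near{td}<z$ has length at most $4yz$.

\textbf{(T2).} Take the largest valid $\gamma_i\leq 1$. Summing the fact over $d\leq m$ gives $\Pr[t_i\leq\la_0/n,\ \gamma_i<z]\leq C\la_0^2z$. So with probability $1-o(1)$ all $\gamma_i\geq n^{-2}$. The expectation of $\min(1/\gamma_i,n^2)$ over the event $t_i\leq\la_0/n$ is at most $C\la_0^2\log n$. Apply Markov's inequality.

\textbf{(T3).} Fix $\DD$ and $\xi$. The bad values of $t_i$ have total length at most $\xi/250$. With $r:=\lfloor n^2\xi/50\rfloor+1$, the probability that some $r$ agents are bad is at most $\binom nr(n\xi/250)^r\leq(e/5)^r$. Here $r\geq n^{0.01}/50$, while there are only $m^{O(1)}$ choices of $\DD$ and $\xi$.
\end{proof}

From now on, $\mathbf t$ is typical and the instance is as in Lemma \ref{lem:normal}.

\section{Exact demands}
\label{sec:exact}
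A \emph{demand} of an agent is a list of slots, from which she will build her bundle, and a number $r\geq0$ called its \emph{refund}. The sum of the slots is its \emph{load}. A \emph{price vector} is a vector $p\geq0$ with $p(\M)=1$. The \emph{price} of a demand is $p\cdot\text{load}-r$. Each agent will have a menu of demands, and $c_i(p)$ denotes the infimum of their prices.

\begin{lemma}
\label{lem:dual}
If a set of agents satisfies $\sum_ic_i(p)<1-y$ for all $p$, then they can draw demands independently so that $\sum_i\E[\mathrm{load}_i(g)-r_i]\leq1-y$ for all items $g$.
\end{lemma}
\begin{proof}
The attainable vectors of expectations form a convex set. If it misses the orthant below $(1-y)\one$, then the normal of a separating hyperplane is a price vector with $\sum_ic_i(p)\geq1-y$.
\end{proof}

Let $p^*$ be $p$ sorted in non-increasing order. For every non-increasing $f$ and every $\alpha\geq0$, the rearrangement inequality for convex functions gives
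\begin{align}
\label{eq:sort}
(\alpha f-p^*)^+(\M)\leq(\alpha f-p)^+(\M),&&\|f-p^*\|\leq\|f-p\|.
\end{align}

Fix a parameter $L\in[1,n^{2/3}]$ and let $L':=L\la_0^4$. An \emph{exact demand} has refund $0$, and a load $x\leq1/L$ with the following property: for some bundle $A$ with $f(A)\geq b$, we have $x([g])\geq|A\cap[g]|$ for all $g$. Its slots are obtained by cutting $x$ into consecutive pieces of total weight $1$. The $j$-th slot receives an item at least as good as the $j$-th item of $A$, so the agent is always satisfied.

Exact demands may be priced by $p^*$ instead of $p$. Indeed, if $x(g)<x(g+1)$, then swapping these two entries keeps the demand exact. Hence swapping two prices $p(g)<p(g+1)$ cannot lower the least price of an exact demand.

A simple example is a \emph{flat demand}: if $g$ is even and $z\leq g/(2L)$ is an integer with $zf(g)\geq b$, spread a weight of $z$ evenly over $(g/2,g]$.

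Better demands come from the agent's partition. The \emph{discount} of a part $P$ is $1/d-p^*(P)$. The discounts sum to $0$. Let $V$ be the sum of their absolute values. Let $D(j)$ be $l$ times the average discount of the $j$ cheapest parts. Then $D$ is non-increasing, $0\leq D(j)\leq b$, and
\begin{align}
\label{eq:V}
D(\lfloor d/2\rfloor)\geq bV/2,&&\sum_g(p(g)-1/d)^+\leq V\leq\|f-p\|.
\end{align}
To see the first inequality, let $j=\lfloor d/2\rfloor$. If at least $j$ discounts are positive, the largest $j$ have average at least $V/(2d)$. Otherwise, the smallest $d-j$ sum to at most $-V/4$. We also note that, after deleting any $j'\leq j/2$ of the $j$ cheapest parts,
\begin{align}
\label{eq:delete}
l\cdot(\text{average discount of the rest})\geq D(j)-2(j'/j)D(j').
\end{align}

A union of $l$ parts has load $1$ on its items, so we have to spread it. Let $S$ be a union of parts. Cut $S$ into \emph{classes} of consecutive items of $S$, and number each class from $0$. Cut each class into \emph{blocks} that are dyadic intervals $[r2^s,(r+1)2^s)$, with $\{0\}$ being one of them. The \emph{source} of any other block is the preceding interval of the same length. The \emph{shift} of an item is the average $p^*$-price in the source of its block, minus its own price (and $0$ for the first item of a class). A part is \emph{heavy} if it has more than $|B|/L'$ items in some block $B$. Each block makes at most $L'$ parts heavy.

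\begin{lemma}
\label{lem:spread}
Given at least $lL'$ non-heavy parts in $S$, there is an exact demand whose price is at most $m^{-9}$, plus $l$ times the average over these parts of their price plus their total shift.
\end{lemma}
\begin{proof}
Let $A$ be the union of $l$ of these parts, chosen at random. It avoids all singleton blocks. Spread each item of $A$ evenly over the source of its block. The expected price is $l$ times the stated average.

For a block $B$, the number $L'|A\cap B|/|B|$ is a sum of terms in $[0,1]$, sampled without replacement, with mean at most $1$. W.o.p.\ it is at most $\la_0^2$ for all $B$. An item lies in at most one source of each length, so the load is at most $2\la_0^3/L'\leq1/L$. Conditioning on this event increases the expected price by at most $m^{-9}$.
\end{proof}

We use two ways of choosing blocks. The first one is always available.

\begin{lemma}
\label{lem:crude}
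Every agent has an exact demand of price at most $b-bV/2+t^2L\la_0^7$.
\end{lemma}
\begin{proof}
Let $S$ be the union of the $\lfloor d/2\rfloor$ cheapest parts. Each of them costs at most $2/d$. The items of price at most $m^{-5}$ form one class, for which we put $s:=\infty$. Cut the others into at most $C\la_0$ classes in which prices differ by a factor of at most $2$. For such a class, with top price $y$, let $s$ be the least power of two with $s\geq4L'/(dy)$. The blocks of a class are $\{0\}$ and the maximal dyadic intervals of length at most $s$ in the rest of the class.

A part has at most $4/(dy)\leq s/L'$ items in a class, so blocks of length $s$ make no part heavy. There are at most $C\la_0^2$ other blocks, hence at most $CL'\la_0^2$ heavy parts. By \eqref{eq:V} and \eqref{eq:delete}, $l$ times the average price of the remaining parts is at most $b-bV/2+CbL'\la_0^2/d$. An item moves fewer than $2s$ places, so the total shift in a class is at most $2sy\leq16L'/d$. In the last class it is at most $m^{-4}$. Apply Lemma \ref{lem:spread} and $b/d\leq t^2$.
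\end{proof}

The second way is for prices that are close to multiples of $1/\theta$.

\begin{lemma}
\label{lem:lattice}
Let $q$ be non-increasing with $0\leq q\leq\delta$ on $S$. Let $\theta\geq1/(200\delta)$ and $0<\beta\leq1/4$. One can choose blocks so that at most $C\theta\delta L'\la_0/\beta$ parts are heavy, and the total shift is at most
$4\beta\big(\theta^{-1}\sum_{g\in S}\near{\theta q(g)}+\|p-q\|\big)$.
\end{lemma}
\begin{proof}
Classify the items by the integer nearest to $\theta q(g)$. There are at most $C\theta\delta$ classes. In a class of size $z$, the blocks are the maximal dyadic intervals $B$ that are singletons or satisfy $|B|\leq\beta\min(i,z-1-i)$ for all $i\in B$. A block of length $s$ lies within $Cs/\beta$ of an end of its class, so a class has at most $C/\beta$ blocks of each length. This bounds the number of heavy parts.

Let $y_0\geq\cdots\geq y_{z-1}$ be the prices in a class. Item $i>j$ can move to a position at most $j$ only if $i-j\leq2\beta\min(i,z-1-i)$. At most $4\beta\min(j+1,z-1-j)$ items satisfy this. So the total shift in the class is at most
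\[
4\beta\sum_j(y_j-y_{j+1})\min(j+1,z-1-j)=4\beta\min_{u}\sum_i|y_i-u|.
\]
Take $u$ to be the multiple of $1/\theta$ that defines the class, and use \eqref{eq:sort}.
\end{proof}

Exact demands already suffice when there are many large items.

\begin{proposition}
\label{prop:large}
If at least $n/20$ middle agents have $f_i(k)>1/(n\la_5)$, then all agents can be satisfied.
\end{proposition}
\begin{proof}
Let $L:=n^{2/3}$ and let the menus consist of exact demands. The last terms in Lemma \ref{lem:crude} sum to at most $\la_0^8n^{-1/3}$.

If $p^*(k/2)\leq1/(100n\la_5)$, then each of the given agents has a flat demand with $g=k$ and $z=\lceil\la_5\rceil$, of price at most $1/(50n)$. Together they pay at least $1/100$ less than their entitlements. Otherwise, take a scale $\xi\in[1/(400n\la_5),1/(200n\la_5)]$. By \eqref{eq:V} its agents have $V\geq k\xi/2$, so by (T1), $\sum_ib_iV_i/2\geq kn^2\xi^3/C\geq n^{-0.21}$.

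In both cases $\sum_ic_i(p)<1-n^{-0.3}$. Draw demands by Lemma \ref{lem:dual}. By the Chernoff bound, w.o.p.\ the total load on each item is at most $1$. Apply Lemma \ref{lem:gkps}.
\end{proof}

\section{Tuning a subset sum}
\label{sec:tuning}
By Proposition \ref{prop:large} and (T1), we may fix a group $\G$ of $\lceil n/\la_2\rceil$ middle agents with $f_i(k)\leq1/(n\la_5)$. Let $q$ be the average of their valuations. It will serve as a common measure of value. From now on,
\[
L:=\la_3,\qquad \delta:=\max(q(k),m^{-2})\leq\frac1{n\la_5},\qquad H:=[2k],\qquad T:=\M\setminus H .
\]
Let $h:=\lceil\la_0^4\rceil$, and let $\Sigma(R):=\{q(X):X\subseteq R\}$. The next lemma says that closeness to multiples of some $1/\theta$ is the only obstruction to fine tuning.

\begin{lemma}
\label{lem:sums}
Let $\alpha\geq m^{-6}$. Let $R_1,\ldots,R_{2h}\subseteq T$ be disjoint sets with $\sum_{g\in R_j}\near{\theta q(g)}\geq1$ for all $j$ and all real $\theta\in[1/(100\delta),100/\alpha)$. Then $\Sigma(\bigcup_jR_j)+[0,2\alpha]$ contains an interval of length $2\delta$.
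\end{lemma}
\begin{proof}
We may assume $\alpha<\delta$. If $r$ numbers in $[0,1]$ have subset sums that are pairwise at least $\alpha/10^4$ apart, then $2^r\leq10^4r/\alpha+1$, so $r\leq r_0:=C\la_0$. Put $c:=(200r_0)^{-2}$.

The sets $B_j:=\Sigma(R_1\cup\cdots\cup R_j)+[0,\alpha]$ increase, and their lengths lie in $[\alpha,2]$. Since $(1+c)^h>2/\alpha$, some $j\leq h$ has $|B_j|\leq(1+c)|B_{j-1}|$. Put $B:=B_{j-1}$. Then $|(B+x)\setminus B|\leq c|B|$ for all $x\in\Sigma(R_j)$.

Let $\phi$ be the probability measure on $\mathbb R$ with density $|\widehat{\one_B}|^2/|B|$. By Plancherel's theorem,
\begin{align}
\label{eq:planch}
\int|1-e^{2\pi i\theta x}|^2\,d\phi(\theta)=2\,|(B+x)\setminus B|\,/\,|B| .
\end{align}
We show that $\phi$ is concentrated near $0$.

\textbf{High frequencies.} The components of $B$ have length at least $\alpha$, so \eqref{eq:planch} is at most $0.02$ for $|x|\leq\alpha/100$. When $|\theta|\geq100/\alpha$, the average of the integrand over these $x$ is at least $1$. So such $\theta$ have measure at most $0.02$.

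\textbf{Intermediate frequencies.} Take a maximal list $x_1,\ldots,x_r\in\Sigma(R_j)$ whose subset sums are pairwise at least $\alpha/10^4$ apart. Every $x\in\Sigma(R_j)$ is within $\alpha/10^4$ of a combination of the $x_s$ with coefficients $0,\pm1$. Since $|1-e^{2\pi iz}|\geq4\near z$, \eqref{eq:planch} gives $\int\near{\theta x_s}\,d\phi\leq\sqrt{2c}/4$. By Markov's inequality, $\sum_s\near{\theta x_s}\leq0.1$ outside a set of measure $0.02$.

If this holds and $|\theta|<100/\alpha$, then $\near{\theta x}\leq0.11$ for \emph{all} $x\in\Sigma(R_j)$. Consider the items of $R_j$ for which $\theta q(g)$ is just above an integer, and add them one at a time. The sum of their excesses grows in steps of at most $0.11$ and cannot enter $(0.11,0.89)$, so it stays at most $0.11$. The same holds for the items just below an integer. Thus $\sum_{g\in R_j}\near{\theta q(g)}\leq0.22$, and the assumption forces $|\theta|<1/(100\delta)$.

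\textbf{Conclusion.} The set $|\theta|\geq1/(100\delta)$ has measure at most $0.04$. So for $0\leq x\leq2\delta$, \eqref{eq:planch} is at most $0.16+(4\pi/100)^2<0.2$. Averaging over $x$ shows that $B$ covers at least $90\%$ of some interval of length $2\delta$. The sets $R_{h+1},\ldots,R_{2h}$ give another such set $B'$. By the pigeonhole principle, $B+B'$ contains the middle half of the sum of the two intervals.
\end{proof}

A \emph{window} is a vector $w\geq0$ supported on $T$, split into a main slot $0.9w$ and $2h$ small slots $w/(20h)$. Let $\theta(w)$ be the least integer $\theta\geq\lfloor1/(100\delta)\rfloor$ for which $\theta=m^6$ or
\begin{align}
\label{eq:resonant}
\sum_gw(g)\near{\theta q(g)}\leq\la_0^7 .
\end{align}
The \emph{precision} of $w$ is $a(w):=200/\theta(w)$. It is at most $C\delta$, and it does not increase when $w$ increases. In the running example, $\theta=m$ satisfies \eqref{eq:resonant}, and the precision is of the order of one item.

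\begin{lemma}
\label{lem:window}
Let $f\cdot w=2\mu$, where $\delta\leq\mu/\la_3$ and $f\leq\mu/\la_3$ on $T$. Let $R$ be the set of items given to the slots of $w$. W.o.p., for every $z\in[\mu/2,3\mu/2]$ there is $X\subseteq R$ with
\[
f(X)\geq z,\qquad q(X)\leq z+a(w)+61\,|f-q|(R).
\]
\end{lemma}
\begin{proof}
W.o.p.\ the main slot has $f$-value in $[1.7\mu,1.9\mu]$, and the small slots have total $f$-value at most $0.3\mu$. Also w.o.p., $\sum\near{\theta q(g)}\geq2$ in every small slot, for all integers $\theta$ with $\lfloor1/(100\delta)\rfloor\leq\theta<\theta(w)$. Changing $\theta$ by at most $1$ changes this sum by at most $1$. So Lemma \ref{lem:sums} applies to the small slots, with $2\alpha=a(w)$. Let $I$ be the resulting interval.

Put $u:=|f-q|(R)$. If $u\geq\mu/20$, take $X=R$. Otherwise, $z+u+a(w)-I$ is an interval of length $2\delta$ inside $[0,1.6\mu]$, and the main slot has $q$-value at least $1.65\mu$. Add items of the main slot until their $q$-value lies in this interval. Then add items of the small slots to get $q(X)\in[z+u,z+u+a(w)]$.
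\end{proof}

\section{Flexible demands}
\label{sec:flexible}
The agents now get three roles.
\begin{itemize}
\item The \emph{collectors} are the $J:=\lceil|\G|/\la_1\rceil$ members of $\G$ with the smallest $\|f_i-q\|$. They make no demands, and share what the others leave.
\item The \emph{anchors} are the other members of $\G$. For them $\rho:=1/\la_1^2$.
\item The \emph{ordinary agents} are those outside $\G$. For them $\rho:=1/\la_3$.
\end{itemize}
Put $\tau:=t/\sqrt{\la_4}$. An agent is \emph{fine} if $f(2k)\leq\tau$ and $\delta\leq\tau$. All anchors are fine. For a non-collector of scale $\xi$, put $a:=a(\frac14\rho\xi\one_T)$. Let $a_0$ be the common value of $a$ for the anchors.

A fine agent may ask for slightly too much and return the excess. A \emph{flexible demand} is specified by a vector $0\leq x\leq1/L$ supported on $T$ with $f\cdot x=b$, and optionally one item $g_0\in H$. For anchors we require $x\leq3b$. Its slots are those of the window $2\rho x$, and a \emph{core} slot $(1-\rho)x+\one_{g_0}/L$. Put $\hat f(g):=f(g)-\tau$ if $f(g)>b/2$, and $\hat f(g):=f(g)$ otherwise. The refund is
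\[
r:=\big(\rho b+\hat f(g_0)/L-a(2\rho x)-125\rho\,x\cdot|f-q|\big)^+\leq2\rho b .
\]
Terms with $g_0$ are omitted if there is no such item. The price is at most
\begin{align}
\label{eq:price}
b-(f-p)\cdot x-\frac{\hat f(g_0)-p(g_0)}L+a(2\rho x)+126\rho\,x\cdot\big(|f-p|+|p-q|\big).
\end{align}
An anchor's menu consists of her flexible demands. An ordinary agent's menu consists of her exact demands and, if she is fine, her flexible demands.

\begin{lemma}
\label{lem:return}
W.o.p., an agent with a flexible demand can keep a value of at least $b$ and return a set $Z$ of her other items, such that:
(a) $\E\,q(Z)\geq r-m^{-9}$;
(b) $\Pr[g\in Z]\leq3\rho x(g)$;
(c) $q(Z)\leq3\rho b$, or $q(Z)\leq3\rho b+b$ if she receives $g_0$.
\end{lemma}
\begin{proof}
Let $\mu:=\rho b$. Let $R$ be the items of her window, let $Y$ be the items of her core that lie in $T$, and let $I$ be the indicator that she receives $g_0$. Since $f\leq\tau$ on $T$, w.o.p.\ $b-f(Y)\in[\mu/2,3\mu/2]$.
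\begin{itemize}
\item If $I=0$, she keeps $Y$ and completes it by Lemma \ref{lem:window}.
\item If $I=1$ and $f(g_0)\leq b/2$, she keeps $g_0$, adds items of $Y$ until the missing value is in $[\mu/2,3\mu/2]$, and uses Lemma \ref{lem:window}.
\item If $I=1$ and $f(g_0)>b/2$, she keeps $g_0$ and adds items of $Y\cup R$ until she has $b$. She overshoots by at most $\tau$.
\end{itemize}
In all cases, the $q$-value of her other items is at least
\[
f(R)+f(Y)-b+I\hat f(g_0)-a(2\rho x)-62\,|f-q|(R)-I\,|f-q|(Y).
\]
She returns a minimal set of these items with at least this value. The value is at most $2\mu+Ib$, which gives (c). By Lemma \ref{lem:gkps}(c), $\Pr[I=1,\ g\in Y]\leq x(g)/L\leq\rho x(g)$. This gives (a) and (b).
\end{proof}

We now state how much must be set aside for the collectors. Let $\zeta:=J/n$, which is about $1/(\la_1\la_2)$. Let $\chi$ be the largest $\|f_i-q\|$ among collectors. Let $Q:=\{g:q(g)>1/(100n)\}\subseteq H$. Define
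\[
y_0:=\min\Big(3\zeta,~\sum_{\text{collectors}}b_i+Ja_0+3\zeta\la_0\chi+3\zeta q(Q)+m^{-3}\Big).
\]

\begin{proposition}
\label{prop:collect}
If $y_0+\sum_{\text{non-collectors}}c_i(p)<1$ for every $p$, then all agents can be satisfied.
\end{proposition}
\begin{proof}
\textbf{Rounding.} Draw demands by Lemma \ref{lem:dual}, and let $\ell$ be their total load. The refunds sum to $o(\zeta)$, so $y:=y_0-\sum_i\E r_i\geq\zeta/5$. Also $\E\ell+y\one\leq\one$. Define the \emph{reserve} as $y\one+\E\ell-\ell$. Each demand has load at most $2/L$ on each item, so w.o.p.\ the reserve is within $\zeta/100$ of $y$ on every item. Split the reserve into slots as described below, and apply Lemma \ref{lem:gkps} to all slots together. W.o.p.\ all non-collectors are satisfied.

If $y_0=3\zeta$, give each collector the slot $(2/n)\one_T$ out of the reserve. W.o.p.\ it satisfies her. So assume $y_0<3\zeta$, which implies $\chi<1/\la_0$. Put $\mu:=1/(40n)$. Give collector $i$ the window $2\mu\one_T/f_i(T)$ out of the reserve, and let $R_i$ be its items. The rest of the reserve is one slot. Let $U$ consist of the reserve's items outside $Q$, and all returned items. Then
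\[
\E\,q(U)\geq y_0-3\zeta q(Q)-m^{-4},\qquad\Pr[g\in U]\leq4\zeta .
\]
The second bound uses Lemma \ref{lem:return}(b): ordinary agents contribute at most $3/\la_3$, and anchors at most $C/(\la_1^2\la_2)$.

Let $u_i:=|f_i-q|(R_i)$ and $N_i:=(q-f_i)^+(U)$. Let $\bar N$ be the average of the $N_i$. Then $\E u_i\leq\chi/n$ and $\E N_i\leq4\zeta\chi$. W.o.p.\ $q(R_i)\leq2.1\mu$ and $N_i\leq\zeta/100$ for all $i$. Indeed, $q(H)\leq2k/n=o(\zeta)$; the returned items have $q$-value $o(\zeta)$ by Lemma \ref{lem:return}(c); and the Chernoff bound applies to the rest of each reserve slot. Hence some outcome satisfies all our w.o.p.\ events, as well as
\[
q(U)\geq\sum_{\text{collectors}}(b_i+a_0+61u_i)+30\bar N\log n .
\]

\textbf{Dividing $U$.} Number the collectors so that $N_1\leq\cdots\leq N_J$, and serve them in the order $J,\ldots,1$. Before serving $j$, the remaining set will contain $R_1,\ldots,R_j$ and have $q$-value at least
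\[
2\bar N+\sum_{i\leq j}(b_i+a_0+61u_i+20N_i/i).
\]
This holds initially, by Chebyshev's sum inequality.

For $j\geq2$, let $F$ be the remaining set without $R_1,\ldots,R_j$, and let $\tilde f:=\min(f_j,q)$. Since all $b_i\geq1/(4n)$, we have $q(F)\geq2\bar N+b_j+0.07j/n$. If $j\leq J/2$ then $N_j\leq2\bar N$, and otherwise $N_j\leq j/(50n)$. So $\tilde f(F)\geq b_j+j/(20n)$.

Collector $j$ takes items of $F$ in decreasing order of $\tilde f/q$, until their $\tilde f$-value is short of $b_j$ by an amount in $[\mu/2,3\mu/2]$. This is possible since each item has $q(g)<\mu$. On the items she took, $q-\tilde f$ sums to at most $b_jN_j/\tilde f(F)\leq20N_j/j$. She completes her bundle from $R_j$ by Lemma \ref{lem:window}, and the invariant is kept. Collector $1$ takes all that remains, which suffices as $N_1\leq\bar N$.
\end{proof}

\section{The price of satisfying one agent}
\label{sec:price}
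It remains to verify the condition of Proposition \ref{prop:collect}. Fix $p$ from now on. The \emph{gain} of a non-collector is $G:=b-c(p)$; it may be negative. Her \emph{error} is
\[
\eta:=\rho\|p-q\|+\tau\nu,\qquad\text{where }\nu:=|\{g\in H:p(g)\geq b/4\}| .
\]
Up to her precision and her error, a fine agent profits from any disagreement with the prices.

\begin{lemma}
\label{lem:gain}
Every fine non-collector has $G\geq\frac b{10}\|f-p\|-a-Cb\eta$. A fine ordinary agent also has, whenever $5kLl\leq j\leq d/4$,
\begin{align}
\label{eq:D}
D(j)\leq C\big(G^++a+(l/j)\eta\big).
\end{align}
\end{lemma}
\begin{proof}
Let $E_0:=\{g:f(g)>p(g)\}$. Take any $E\subseteq E_0$ and $0\leq\omega\leq1/(20kL)$ with $\omega f(E)\leq b/4$ (for anchors, $\omega=0$). Let
$x:=\frac b4\one_{E_0\cap T}+\omega\one_{E\cap T}+u\one_T$,
where $u\in[b/2,2b]$ is chosen so that $f\cdot x=b$. Then $a(2\rho x)\leq a$, and
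\[
(f-p)\cdot x\geq\tfrac b4(f-p)^+(T)+\omega(f-p)(E\cap T)-2b(f-p)^+(H).
\]
For $g\in E_0$, we have $\hat f(g)-p(g)\geq(f(g)-p(g))/2$ if $p(g)<b/4$. Otherwise the same holds after subtracting $\tau$ from the right side. Choose the best $g_0\in H$, or none. Since $1/(2kL)\geq2\omega+6b$, the term with $g_0$ in \eqref{eq:price} saves at least $(\omega+3b)\big((f-p)^+(H)-2\tau\nu\big)$. As $(f-p)^+(\M)=\|f-p\|/2$ and $\rho=o(1)$, \eqref{eq:price} gives
\begin{align}
\label{eq:F}
G\geq\tfrac b{10}\|f-p\|+\tfrac\omega2(f-p)(E)-a-C(b+\omega)\eta .
\end{align}
Taking $\omega=0$ proves the first claim.

For the second, put $\omega_0:=l/(4j)\in[b,1/(20kL)]$. By \eqref{eq:F}, a suitable $\Gamma=G^++a+C(l/j)\eta$ satisfies $\omega(f-p)(E)\leq2\Gamma$ for all allowed $E$ and $\omega\leq\omega_0$. Put $\alpha:=1-8\Gamma/b$. If $\alpha\leq0$, then $D(j)\leq b\leq8\Gamma$. Otherwise let $E:=\{g:p(g)<\alpha f(g)\}$. If $f(E)>j/d$, then $\omega=b/(4f(E))$ gives $\omega(f-p)(E)>2\Gamma$, a contradiction. So $\omega_0$ is allowed, and $(f-p)(E)\leq8\Gamma j/l$. By \eqref{eq:sort}, any $j$ parts have total discount at most
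$(1-\alpha)j/d+(\alpha f-p)^+(\M)\leq16\Gamma j/l$.
\end{proof}

The slack is too small to pay $a$ for every agent. The next lemma reduces this cost. An agent either loses little by avoiding her heavy parts, or finds them so cheap that a flexible demand pays for itself. The third term in the minimum is needed only for the very smallest entitlements.

\begin{lemma}
\label{lem:three}
A fine ordinary agent has $G\geq bV/20-Cb\eta-CW$, where
\[
W:=\min\Big(a,\quad\frac a{\la_3^{10}}+\frac{\la_3^{15}\delta}d,\quad kLba+\frac{\la_3^5\delta}{d^{2/3}}+b\|p-q\|\Big).
\]
\end{lemma}
\begin{proof}
The first term comes from Lemma \ref{lem:gain} and \eqref{eq:V}.

\textbf{A dichotomy.} Let $j'\geq5kLl$ and $j\geq4j'$. Delete $j'$ of the $j$ cheapest parts, including all those that meet $H$. Let $S$ be the union of the rest. Let $w\geq\frac l{12\la_3j}\one_S$ be a window. We claim that
\begin{align}
\text{either}\quad&a(w)\leq\la_3^5\delta/j',\label{eq:A}\\
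\text{or}\quad&G\geq D(j)-4(j'/j)D(j')-\la_3^5\delta/j'-8(l/j)\rho\|p-q\|.\label{eq:B}
\end{align}
Put $\theta:=\theta(w)$ and $\beta:=\la_3^2\theta\delta/j'$. If $\beta>1/\la_3$, then \eqref{eq:A} holds. Otherwise $\theta<m^6$, so \eqref{eq:resonant} gives $(l/j)\sum_{g\in S}\near{\theta q(g)}\leq\la_3^2$. Lemma \ref{lem:lattice} yields at most $j'$ heavy parts. Delete $j'$ more parts, including these. At least $j/2$ parts remain, and $l$ times their average shift is at most $8\la_3^4\delta/j'+8(l/j)\rho\|p-q\|$. Now \eqref{eq:delete} and Lemma \ref{lem:spread} give \eqref{eq:B}.

\textbf{The second term.} Let $5kLl\leq j_1=o(d)$. Apply the dichotomy with $j=\lfloor d/2\rfloor$, $j'=j_1$, and the window that defines $a$. In case \eqref{eq:A}, use Lemma \ref{lem:gain}. In both cases,
\begin{align}
\label{eq:star}
G\geq bV/10-C(j_1/d)D(j_1)-\la_3^5\delta/j_1-Cb\eta .
\end{align}
Take $j_1:=\lceil d/\la_3^{10}\rceil$ and substitute \eqref{eq:D}. This leaves a term $-o(G^+)$ on the right, which is absorbed by replacing $bV/10$ with $bV/20$.

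\textbf{The third term.} Take $j_2:=\lceil\max(5kLl,d^{1/3})\rceil$ and $j_1:=\max(4j_2,\lceil d^{2/3}\rceil)$. Apply the dichotomy once more, with $j=j_1$, $j'=j_2$ and $w=\rho(l/j_1)\one_S$. We claim that
\begin{align}
\label{eq:again}
D(j_1)\leq C\big(G^++(j_2/j_1)D(j_2)+\la_3^5\delta/j_2+(l/j_1)\|p-q\|\big).
\end{align}
In case \eqref{eq:B} this is immediate. In case \eqref{eq:A}, put $s:=l/(j_1-j_2)$ and use the flexible demand $x:=s(\frac12\one_{E_0\cap S}+u\one_S)$, where $E_0=\{f>p\}$ and $u\in[1/2,1]$ makes $f\cdot x=b$. Its window is at least $w$. Write $D':=s(f-p)(S)$ and $D'':=s(f-p)^+(S)$. If $D'\geq0$, then $(f-p)\cdot x\geq(D'+D'')/2$ and $x\cdot|f-p|\leq3D''$. So \eqref{eq:price} gives
\[
D'\leq2G^++2a(w)+Cs\|p-q\|,
\]
which is trivial if $D'<0$. Since $\|p-p^*\|\leq2\|p-q\|$, \eqref{eq:delete} now yields \eqref{eq:again}.

Substitute \eqref{eq:again} in \eqref{eq:star}, and bound $D(j_2)$ by \eqref{eq:D}. We have $j_1/j_2\leq Cd^{1/3}$, $j_2/d\leq C(kLb+d^{-2/3})$ and $a\leq C\delta$. Absorbing $-o(G^+)$ as before gives the third term.
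\end{proof}

\section{The slack covers the costs}
\label{sec:slack}
Let $\Delta$ be the average of $\|f_i-p\|$ over the anchors. By the choice of collectors, $\chi\leq\Delta+\|p-q\|$. The vectors $f_i-q$ sum to zero over $\G$, so the anchors' average valuation is within $\chi/3$ of $q$. Hence $\|p-q\|\leq\Delta+\chi/3$, which gives $\|p-q\|\leq2\Delta$ and $\chi\leq3\Delta$. Define the \emph{slack} as
\[
\sigma:=\sum_{i=1}^n(t_i-b_i+b_iV_i)+\Delta/\la_2 .
\]
By the above and by (T2),
\begin{align}
\label{eq:basic}
\|p-q\|\leq2\la_2\sigma,&&\sum_i\gamma_i/d_i^2\leq\sum_i(t_i-b_i)\leq\sigma .
\end{align}
The first source of slack is large items.

\begin{lemma}
\label{lem:size}
(a) Let $y=\delta$ or $0<y\leq\min(1/n,p^*(1))$. Either $y\leq C\la_2\sigma$, or at least $n/20$ middle agents have $d_i\leq2/y$. In both cases $ny^2\leq C\la_2\sigma$.

(b) For every crowded scale $\xi$, we have $n^2\xi^2\cdot p(\{g:p(g)\geq2\xi\})\leq C\sigma$.
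\end{lemma}
\begin{proof}
(a) Suppose $n/20$ middle agents have $d_i\leq2/y$; this always holds if $y=m^{-2}$. By (T2) and Cauchy--Schwarz, their $\gamma_i$ sum to at least $n/(400\la_0^3)$, and \eqref{eq:basic} applies. Otherwise, $n/20$ middle agents have $1/d_i<y/2$. For them $V_i+\|p-q\|\geq y/2$, by \eqref{eq:V}. Multiply by $b_i\geq1/(4n)$ and sum.

(b) By \eqref{eq:V}, each agent of scale $\xi$ has $V_i\geq\frac12p(\{p\geq2\xi\})$. Use (T1).
\end{proof}

The second source is an obstruction to fine tuning. In the running example, the next lemma expresses the fact that many of the numbers $t_im$ are far from integers.

\begin{lemma}
\label{lem:arith}
Let $\theta\leq m^6$ be an integer with $\sum_{g\in\M}\near{\theta q(g)}\leq K$, where $n\leq K\leq\theta/4$.

(a) If $\xi$ is a crowded scale with $2/\theta\leq\xi\leq\min\big(\frac1{2000K},\frac1{n\sqrt{\la_2}}\big)$, then $n^2\xi/\theta\leq C\sigma$.

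(b) Either $K/\theta\leq C\la_2\sigma$, or both $n/(K\theta)\leq C\sigma$ and $n\delta/(K\theta^\eps)\leq C\la_2\sigma$.
\end{lemma}
\begin{proof}
Each part $P$ of an agent satisfies $\near{\theta/d}\leq\sum_{g\in P}\near{\theta q(g)}+\theta|q(P)-1/d|$. Summing over her parts gives
\begin{align}
\label{eq:divides}
d\near{\theta/d}\leq K+\theta(V+\|p-q\|).
\end{align}

(a) By (T1), and (T3) with $\DD=\{\theta\}$, we can select $\lceil n^2\xi/20\rceil$ agents of scale $\xi$ with $\near{t\theta}\geq10^{-3}$. For each of them,
\[
10^{-3}\leq\theta(t-b)+l\near{\theta/d}\leq\theta\big(t-b+bV+b\|p-q\|\big)+1/2000 .
\]
Sum over these agents. Their total entitlement is at most $1/\la_2$, so \eqref{eq:basic} gives the claim.

(b) If at least $n/100$ middle agents have $\theta(V+\|p-q\|)>K$, then $K/\theta\leq C\la_2\sigma$. Otherwise, by \eqref{eq:divides}, all but $n/100$ middle agents have a multiple $N$ of their $d$ in $[\theta-2K,\theta+2K]$. For them $bN$ is an integer, so $t-b\geq\near{tN}/N$. Applying (T3) to this interval gives $n/(K\theta)\leq C\sigma$.

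By the standard divisor bound, the members of this interval have at most $CK\theta^\eps$ divisors in total. Apply (T3) to these divisors. By Lemma \ref{lem:size}(a), either $\delta\leq C\la_2\sigma$ and we are done, or at least $n/20-n/100-n/50$ agents have $t-b\geq\near{td}/d\geq\delta/(CK\theta^\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemmas \ref{lem:normal} and \ref{lem:typical} and Proposition \ref{prop:large}, it suffices to check the condition of Proposition \ref{prop:collect}. We show that all costs are $o(\sigma)$. Put $\delta':=\delta+\|p-q\|/k$. It bounds the average of $p^*$ on $(k,2k]$.

\textbf{1. Ordinary agents with $t<\la_4\delta'$.} By Lemma \ref{lem:crude}, they have $G\geq bV/2-t^2\la_3^2$. If $\delta'\leq2\delta$, then by (T1) there are at most $2\la_0\la_4n/\la_5$ of them. So the terms $t^2\la_3^2$ sum to at most $\la_4^4n\delta^2/\la_5$, which is $o(\sigma)$ by Lemma \ref{lem:size}(a). If $\delta'>2\delta$, these terms sum to at most $C\la_4^3n\|p-q\|^2/k^2=o(\sigma)$.

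\textbf{2. Other ordinary agents who are not fine.} They have $f(2k)>\tau$. The flat demand with $g=2k$ and $z=\lceil\sqrt{\la_4}\rceil$ costs at most $z\delta'\leq b/2$. So $G\geq b/2\geq bV/4$.

All remaining non-collectors are fine and have $t\geq\la_4\delta$. We use Lemma \ref{lem:gain} for the anchors and Lemma \ref{lem:three} for the others. There are $O(\log n)$ scales, so a cost of $C\sigma/\la_3$ per scale is affordable. Scale $\xi$ has at most $\la_0n^2\xi$ agents, and $\xi\leq2\la_0/n$.

\textbf{3. The errors $b\eta$.} We have $\sum_ib_i\rho_i\leq C/(\la_1^2\la_2)$, so the terms $b\rho\|p-q\|$ sum to $o(\sigma)$. In scale $\xi$, the terms $b\tau\nu$ sum to at most $\la_0n^2\xi^3\nu_\xi/\sqrt{\la_4}$, where $\nu_\xi$ counts the items of $H$ with price at least $\xi/16$.

If $\xi\geq n^{-1.9}$, Lemma \ref{lem:size}(b) for the scale $\min(\xi/32,1/n)$ gives $n^2\xi^3\nu_\xi\leq C\la_0^2\sigma$. If $\xi<n^{-1.9}$ and $\nu_\xi>0$, then $n\xi\nu_\xi\leq2kn\xi\leq1$, and Lemma \ref{lem:size}(a) gives $n\xi^2\leq C\la_2\sigma$. In both cases the sum is at most $\sigma/\la_3$.

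\textbf{4. The terms $W$.} Fix a scale $\xi$. Its ordinary agents share one value $a=200/\theta$. If $\theta\geq\delta^{-3}$, then $na\leq200n\delta^3\leq\sigma/\la_3$ by Lemma \ref{lem:size}(a). So assume $\theta<\delta^{-3}\leq m^6$. By \eqref{eq:resonant} and $\theta\geq\la_4/(200\xi)$, Lemma \ref{lem:arith} applies with $K:=\la_3^2/\xi$; the items of $H$ add only $k$ to the sum there. If $K/\theta\leq C\la_2\sigma$, then $\la_0n^2\xi a\leq\sigma/\la_3$, and the first term of $W$ suffices. So by Lemma \ref{lem:arith}(b) we may assume
\begin{align}
\label{eq:two}
n\xi/\theta\leq\la_3^3\sigma,&&n\xi\delta^{1+3\eps}\leq\la_3^3\sigma .
\end{align}

\emph{Case $\xi\geq n^{-1.9}$.} We use the second term of $W$. Lemma \ref{lem:arith}(a), for a scale within a factor $2$ of $\xi/\la_3^3$, gives $n^2\xi a\leq C\la_3^3\sigma$. So the terms $a/\la_3^{10}$ sum to at most $\sigma/\la_3$. Next, by the AM--GM inequality, \eqref{eq:basic} and (T2),
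\[
\sum_i\frac{\la_3^{15}\delta}{d_i}\leq\sum_i\Big(\frac{\gamma_i}{\la_3d_i^2}+\frac{\la_3^{31}\delta^2}{\gamma_i}\Big)\leq\frac\sigma{\la_3}+\la_3^{32}n\delta^2 .
\]
By \eqref{eq:two} and $\delta\leq\xi/\la_4$, we have $n\delta^2\leq\la_3^3\sigma\delta^{1-3\eps}/\xi\leq\sigma/\la_3^{90}$.

\emph{Case $\xi<n^{-1.9}$.} We use the third term of $W$. By \eqref{eq:two}, the terms $kLba$ sum to at most $\la_3^5kn\xi\sigma\leq\sigma/\la_3$. The terms $b\|p-q\|$ sum to at most $n^{-0.9}\cdot2\la_2\sigma$. For the terms $\la_3^5\delta d^{-2/3}$, note that $d\geq n^{1.9}$ and $\gamma_i\geq1/(n\la_0^3)$.
\begin{itemize}
\item If $\delta\leq d^{-4}$, the term is at most $\gamma_i/(nd^2)$. By \eqref{eq:basic}, such terms sum to at most $\sigma/n$.
\item Otherwise, it is at most $\la_3^5\delta^{1+3\eps}d^{12\eps-2/3}\leq\delta^{1+3\eps}n^{-1.2}$. By \eqref{eq:two}, such terms sum to at most $\la_0\la_3^3n^{-0.2}\sigma$.
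\end{itemize}

\textbf{5. Anchors and collectors.} Write $a_0=200/\theta$. If $\theta\geq\delta^{-3}$, then $na_0=o(\sigma)$ as above. Otherwise apply Lemma \ref{lem:arith}(a) with $K:=n\la_1^3$ and a scale within a factor $2$ of $1/(n\la_2^{2/3})$. It gives $|\G|a_0\leq C\sigma/\la_2^{1/3}=o(\sigma)$.

By Lemma \ref{lem:size}(b), $q(Q)\leq2p(\{p\geq\frac1{200n}\})+2\|p-q\|\leq C\la_2\sigma$. Also $\chi\leq3\la_2\sigma$, and $m^{-3}=o(\sigma)$ by \eqref{eq:basic}. Since $\zeta\leq C/(\la_1\la_2)$, we get $y_0\leq\sum_{\text{collectors}}b_i+o(\sigma)$.

\textbf{6. Summing up.} The anchors' terms $\frac b{10}\|f-p\|$ sum to at least $\Delta/(C\la_2)$, and $\sum_{i\in\G}b_iV_i\leq C\Delta/\la_2$ by \eqref{eq:V}. Therefore
\[
y_0+\sum_{\text{non-collectors}}c_i(p)\leq\sum_ib_i-\sum_{i\notin\G}\frac{b_iV_i}{20}-\frac\Delta{C\la_2}+o(\sigma)\leq1-\frac\sigma C+o(\sigma)<1 .\qedhere
\]
\end{proof}

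\section{Exceptional entitlements}
Some vectors must be excluded in Theorem \ref{thm:main}. For all large $n$, \citet[Corollary 1]{farhat} gives an additive instance with $3(n+1)$ items in which the $n$ agents cannot all get their $1$-out-of-$(n+1)$ MMS. So every $\mathbf t$ with all $t_i\geq1/(n+1)$ is exceptional, and the probability in the theorem is strictly less than $1$.

OMMS-fairness can fail even when all agents have the same additive valuation.

\begin{example}
\label{ex:box}
Alice, Bob and Carl have entitlements $1/6$, $1/10$ and $11/15$. The items are the $900$ cells of a $6\times10\times15$ box. A \emph{slab} is the set of cells with a given value of one coordinate. All agents have the valuation $\one+z$, where $z$ is a generic vector with $\|z\|<1$ that sums to $0$ on every slab. The three partitions into slabs show that the shares are $150$, $90$ and $660$. They sum to $900$, so each must be met exactly.

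A bundle $X$ of integer value has $z(X)=0$. Since $z$ is generic, $\one_X$ is a sum of three functions, each of one coordinate. It takes only two values, so at most one of these functions is non-constant. Thus $X$ is a union of parallel slabs. Slabs have $150$, $90$ or $60$ cells, so Alice needs a slab of the first kind and Bob needs one of the second. Any two such slabs intersect.
\end{example}

Two questions remain open. The first is whether the bound on the number of items can be removed from Theorem \ref{thm:main}. Property (T3) needs some bound: for astronomically large $\theta$, all the numbers $t_i\theta$ can be close to integers at once. The second is whether the theorem holds for the AnyPrice share, where there is no partition to which \eqref{eq:divides} can be applied.

\section{Related Work}
The largest $l$-out-of-$d$ MMS with $l/d\leq t$ is also called the \emph{pessimistic share}. \citet{bef} introduced the AnyPrice share (APS), which is at least as large. For additive valuations, they showed that two agents can always get their APS, and that any number of agents can get $3/5$ of it.

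With \emph{reduced entitlements}, exact shares are attainable. \citet{eg} showed that all additive agents can get their APS if the entitlements sum to at most $1-y$ and each is at most $y^2/(2048\log(8/y))$. For a uniformly random $\mathbf t$, this reduces every entitlement by a fraction of order $(\log n)/\sqrt n$. For equal entitlements, \citet{fg} showed that $1$-out-of-$(n+O(\log^2n))$ MMS allocations exist. Both results allow any number of items. Theorem \ref{thm:main} makes no reduction at all, for most $\mathbf t$ and up to $\exp(n^\eps)$ items.

With \emph{random valuations} and equal entitlements, MMS allocations exist with high probability \citep{kpw}. Here the roles are reversed, and the valuations are worst-case. The idea of escaping non-existence through \emph{generic entitlements} is due to \citet{bnt}, who studied it for competitive equilibrium. Such an equilibrium is OMMS-fair, but it may fail to exist on an open set of budgets \citep{incomes}.

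Several tools in the proof have earlier sources. Replacing an item by one from the preceding block is the grouping technique of bin packing \citep{kk}; \citet{eg} used it for fair shares. The duality between prices and distributions over bundles underlies the definition of the APS \citep{bef}. Lemma \ref{lem:sums} combines the growth argument of \citet{eh} with maximal dissociated sets, as in \citet{chang}. Its conclusion is a real-valued relative of the theorems on dense subset sums without almost-divisors; see \citet{bw}.

\end{document}
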